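# Worst-case limits on trade in strategyproof exchange with bounded exchange cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study housing markets with $n$ agents and strict preferences in which an exchange cycle may contain at most $L$ agents, where $2\le L<n$. Strategyproofness and individual rationality are known to force some loss of efficiency in this setting. We show that the worst-case loss is almost total. Take any deterministic, strategyproof and individually rational mechanism, or any lottery over such mechanisms. There is a market in which $\Omega(n)$ agents can receive their first choices without any conflict, and yet the mechanism serves an $O(1/\sqrt n)$ fraction of them in expectation. A deterministic mechanism makes no trade at all in some market with $\Omega(\sqrt n)$ such agents. If the mechanisms in the lottery are also non-bossy and $L$ is constant, the best possible guarantee is $\Theta(1/n)$. For randomized mechanisms that are only strategyproof with respect to stochastic dominance, we bound the guarantee by $2^{-\lfloor L/3\rfloor}$ when $3\le L\le 3n/4$.

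**Keywords:** Kidney exchange; Housing markets; Strategyproofness; Individual rationality; Approximation

## 1. Introduction

In a Shapley–Scarf housing market [20], every agent brings one item and leaves with one item. With strict preferences, the Top Trading Cycles algorithm (TTC) is individually rational (IR), Pareto optimal and strategyproof. Its cycles may be long, however, and applications such as kidney exchange can only carry out cycles with at most $L$ agents.

Aziz [2] gave a polynomial-time algorithm, the Priority Cycles Algorithm (PCA), for finding an IR allocation that is Pareto optimal subject to this bound. He noted that PCA is non-bossy but, by a theorem of Nicoló and Rodríguez-Álvarez [14], cannot be strategyproof. That theorem says that a strategyproof mechanism must miss some improvement at some profile. It does not say whether a designer who insists on strategyproofness loses one trade, a constant fraction of the trades, or nearly all of them.

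We show that in the worst case she loses nearly all of them. This already happens at *uncontested* profiles, where every agent who can trade at all finds just one other item acceptable. At such a profile, the feasible cycles are disjoint, and any IR and efficient algorithm executes all of them.

Our main result, Theorem 1, covers every bound $2\le L<n$ and every universally strategyproof mechanism, that is, every lottery over deterministic strategyproof IR mechanisms. For $n>64$, there is an uncontested profile at which at least $n/8$ agents can trade and the mechanism serves at most an $8/\sqrt n$ fraction of them in expectation. A deterministic mechanism serves nobody at some uncontested profile at which at least $\sqrt n/8$ agents can trade. We make no assumption about efficiency, anonymity, non-bossiness or running time. In contrast, when $L=n$, TTC serves everyone who can trade at an uncontested profile.

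For lotteries over non-bossy strategyproof mechanisms and constant $L$, we determine the best guarantee up to a constant factor. For $L=2$ it is exactly $2/n$, and it is attained by a mechanism that never makes more than one swap. For the weaker notion of SD-strategyproofness, we prove a bound that decreases exponentially in $L$. Table 1 collects the results.

**Table 1.** The largest fraction of a benchmark that an IR mechanism with cycle bound $2\le L<n$ can guarantee in expectation. Here $\mathrm{opt}_\ell$ is the maximum number of agents who can trade in cycles of at most $\ell$ agents, and $c_L=2/(L-1)^{L-1}$.

| Mechanisms | Benchmark | At most | At least (Proposition 3) |
|---|---|---|---|
| Universally strategyproof | $\mathrm{opt}_L$ | $8/\sqrt n$ (Theorem 1) | $c_L/n$ |
| Universally strategyproof and non-bossy | $\mathrm{opt}_L$ | $L/n$ (Theorem 2) | $c_L/n$ |
| Universally strategyproof and non-bossy | $\mathrm{opt}_2$ | $L/n$ (Theorem 2) | $L/(8n)$ |
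| SD-strategyproof, $3\le L\le 3n/4$ | $\mathrm{opt}_L$ | $2^{-\lfloor L/3\rfloor}$ (Corollary 1) | $c_L/n$ |

## 2. Related work

Strategyproofness, individual rationality and efficiency are incompatible in marriage markets [1] and in exchange with bounded cycles [14]. See [21] for a general explanation and [3] for lotteries. Recent work replaces efficiency by other requirements. Kamada and Yasuda [10] show that for $2\le L<n$, no strategyproof mechanism executes every cycle of first choices with at most $L$ agents. Ekici and Yenmez [4] obtain an impossibility from conditions on individuals and pairs. These results establish a failure at some profile but do not measure its size. Theorem 1 shows that almost all cycles of first choices can fail at the same profile.

Approximating the number of agents served has been studied in neighbouring models, with positive results. Under dichotomous preferences, a strategyproof mechanism can maximize this number [9,19], and Emek and Shpiro [6] give polynomial-time constant-factor mechanisms for constant $L$. A constant factor is also achievable in house allocation without endowments [12].

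Restricting the permitted trades in advance is a known way to obtain strategyproofness [16,17,18], and Algorithm 1 below uses it. Two papers are close to our result on non-bossy mechanisms. Ekici and Yenmez [5, Proposition 2] consider strategyproof IR rules that protect the first-choice claims of a given graph of pairs at every profile. They show that such a rule can respect the bound $L$ only if the graph has no longer cycle. Our Lemma 3 assumes that each pair swaps at just one profile, derives the rest from non-bossiness, and ends with a parity argument like theirs. Kuwahara and Sugano [13] show that in marriage markets, matching along a fixed spanning tree minimizes the worst-case number of blocking pairs among IR and weakly group strategyproof mechanisms. Like us, they use alternating sums over profiles. Their bound requires group incentives and concerns stability rather than the amount of trade.

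## 3. Model and concepts

There are $n$ agents, and we identify each agent with the item she owns. A *report* $P_i$ of agent $i$ is a list of the items she prefers to her own, best first. We write $(j,k)$ for the list consisting of $j$ followed by $k$. Our negative results also apply to mechanisms that read complete rankings, since we can complete each list in a fixed way.

A *feasible cycle* at a profile $P$ is a cycle of between $2$ and $L$ agents, each of whom lists the next. A cycle of two agents is a *swap*. An IR $L$-*allocation* executes a set of disjoint feasible cycles. The agents on these cycles *trade*, each receiving the item of the next, and all others keep their items. We denote the maximum number of agents who trade in an IR $L$-allocation by $\mathrm{opt}_L(P)$.

A profile is *uncontested* if every agent on a feasible cycle lists only one item. The feasible cycles are then disjoint, and executing all of them Pareto dominates every other IR $L$-allocation.

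A deterministic *IR $L$-mechanism* returns an IR $L$-allocation at every profile. It is *strategyproof* if no agent can get a better item by misreporting. It is *non-bossy* if a change of report that leaves the agent's own item unchanged leaves the whole allocation unchanged.

A randomized IR $L$-mechanism returns a lottery over IR $L$-allocations. It is *universally strategyproof* if it is a fixed lottery over deterministic strategyproof IR $L$-mechanisms. We call it non-bossy if these are also non-bossy. It is *SD-strategyproof* if, for every $k$, reporting truthfully maximizes an agent's probability of getting one of the first $k$ items on her list. Universal strategyproofness implies SD-strategyproofness.

Fix a deterministic strategyproof IR mechanism. The *menu* of agent $i$ is the set of items $j\ne i$ such that she gets $j$ by reporting $(j)$. It depends only on the reports of the others. The following fact is standard.

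**Lemma 1.** *Every agent gets the first item on her list that is in her menu. She keeps her item if there is none.*

**Proof.** If she gets $j\neq i$ with some report, then $j$ is in her menu, since otherwise she could manipulate when her true list is $(j)$. If a listed item $j$ is in her menu, she gets an item at least as good, since otherwise she would report $(j)$. $\square$

Let $x_{uy}$ be the indicator that $u$ gets item $y$, viewed as a function of the profile. Given an agent $u$ and two items $y,z$, let $\delta_u g$ be the value of a function $g$ when $u$ reports $(y,z)$ minus its value when she reports $(z,y)$. These operators commute for different agents. Lemma 1 gives

$$\delta_u x_{uy}=-\delta_u x_{uz}=\mathbf 1[\,y\text{ and }z\text{ are both in the menu of }u\,].\tag{1}$$

Finally, a pair $\{u,v\}$ is *open* at $P$ if $u$ and $v$ swap when they report $(v)$ and $(u)$ and all others report as in $P$. Whether a pair is open does not depend on the reports of its two members.

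## 4. Bounding the trade of a strategyproof mechanism

We begin with *two-sided markets*. The agents form two sides $X$ and $Y$, each agent may only list agents of the other side, and only swaps are executed. Thus $x_{uv}=x_{vu}$, and the menu of $u$ contains only agents who list $u$. For a deterministic strategyproof IR mechanism, we have the following property.

> **(O)** Suppose that $u$ lists $v$ and that no other agent on $u$'s list lists $u$. Then $u$ is in the menu of $v$ if and only if $\{u,v\}$ is open.

Indeed, $u$ is in the menu of $v$ exactly when they swap after $v$ reports $(u)$. By Lemma 1, this outcome is unaffected if $u$ also shortens her list to $(v)$.

The main difficulty is that a bossy mechanism may open different pairs at different profiles. The next lemma gives a constraint that links nearby profiles.

**Lemma 2.** *Fix a deterministic strategyproof IR mechanism for a two-sided market. Let $v,w$ be distinct agents on one side and $a,b$ distinct agents on the other. Let $P$ be a profile at which $a$ and $b$ list $v$, agent $w$ lists $a$ and $b$, and none of the four lists an agent who lists her. For $c\in\{a,b\}$, let $P^c$ be obtained from $P$ by inserting $c$ in the list of $v$. Then the following cannot all hold:*

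- *$\{v,a\}$ and $\{v,b\}$ are open at $P$;*
- *$\{w,a\}$ is open at $P^a$;*
- *$\{w,b\}$ is open at $P^b$.*

**Proof.** Suppose that they all hold. We keep the reports of all other agents fixed. Let $Q$ be the list $(w,v)$. For reports $R_a\in\{P_a,Q\}$, $R_b\in\{P_b,Q\}$ and $R_w$, let $I(R_a,R_b,R_w)$ be the indicator that both $a$ and $b$ are in the menu of $v$. Define

$$D(R_b,R_w)=I(P_a,R_b,R_w)-I(Q,R_b,R_w).$$

We first show that $D(P_b,P_w)=1$. By (O), $I(P_a,P_b,P_w)=1$. Also by (O), $w$ is in the menu of $a$ at $P^a$. If $a$ changes her report at $P^a$ to $Q$, she therefore swaps with $w$. Agent $v$ then does not trade, because $a$ is the only agent on her list who lists her. Since $v$ lists $a$, Lemma 1 shows that $a$ is not in her menu. Hence $I(Q,P_b,P_w)=0$.

Next, we express $D$ through the outcome of $w$. Define $\delta_v$ using the ordered pair $(a,b)$, and $\delta_a$ using the ordered pair $(v,w)$. By (1),

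$$I=\delta_v x_{va}=-\delta_v x_{vb}.$$

No agent on the list $P_a$ other than $v$ lists $a$. So $x_{va}$ is the same whether $a$ reports $P_a$ or $(v,w)$. Applying (1) to $a$, we get

$$D=\delta_a\delta_v x_{va}=-\delta_v\delta_a x_{wa}.\tag{2}$$

If $b$ reports $P_b$, then $b$ is not in the menu of $w$. Thus $x_{wa}$ is the same for the reports $P_w$, $(a)$ and $(b,a)$ of $w$. Whatever $b$ reports, $x_{wa}$ is the same for the reports $(a)$ and $(a,b)$ of $w$. By (2),

$$D(P_b,(b,a))=D(P_b,(a))=D(P_b,P_w)=1,\qquad D(Q,(a,b))=D(Q,(a)).$$

If $w$ reports $(a)$, then $w$ is not in the menu of $b$, so $x_{vb}$ is the same whether $b$ reports $P_b$ or $Q$. Since $I=-\delta_vx_{vb}$, it follows that $D(Q,(a))=D(P_b,(a))=1$.

We have shown that $D(P_b,(b,a))=D(Q,(a,b))=1$. As $I$ takes values in $\{0,1\}$, this gives

$$I(Q,P_b,(b,a))=0\qquad\text{and}\qquad I(P_a,Q,(a,b))=1.$$

The hypotheses are symmetric in $a$ and $b$. Interchanging them in the first equality gives $I(P_a,Q,(a,b))=0$, which contradicts the second. $\square$

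We now hide a matching among lists that are not reciprocated. Let $M$ be a matching between $X$ and $Y$, and let $T$ be an orientation of the complete bipartite graph on these sides. At the profile $P(M,T)$, each agent covered by $M$ lists only her partner. Every other agent lists her out-neighbours in $T$, in order of index. The pairs of $M$ are the only possible swaps.

**Proposition 1.** *Let $1\le k\le\min\{|X|,|Y|\}$, $s=|X|-k+1$ and $t=|Y|-k+1$. Choose a matching $M$ of size $k$ and an orientation $T$ independently and uniformly. For any deterministic strategyproof IR mechanism for the two-sided market, the expected number of swaps at $P(M,T)$ is at most*

$$k\left(\frac2s+\frac2{\sqrt t}\right).$$

**Proof.** Fix a matching $M'$ of size $k-1$. Let $X'$ and $Y'$ be the sets of agents it does not cover, so that $|X'|=s$ and $|Y'|=t$. For $v\in X'\cup Y'$, define

$$A(T,v)=\{u\in X'\cup Y' : u\to v\text{ in }T,\text{ and }\{u,v\}\text{ is open at }P(M',T)\},$$

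and let $d(T,v)=|A(T,v)|$. Let $T^{uv}$ be $T$ with the edge between $u$ and $v$ reversed. This reversal changes only the reports of $u$ and $v$, so

$$u\in A(T,v)\iff v\in A(T^{uv},u).\tag{3}$$

Fix $T$ and $v\in X'$. We claim that the sets $A(T^{av},a)\setminus\{v\}$, for $a\in A(T,v)$, are pairwise disjoint. Suppose that some $w$ belongs to the sets of both $a$ and $b$. Apart from the report of $a$, which does not affect whether $\{w,a\}$ is open, $P(M',T^{av})$ differs from $P(M',T)$ only by the insertion of $a$ in the list of $v$. The same holds for $b$. Thus $v,w,a,b$ contradict Lemma 2 at $P(M',T)$.

These disjoint sets lie in $X'\setminus\{v\}$. Hence

$$\sum_{a\in A(T,v)}\bigl(d(T^{av},a)-1\bigr)\le s-1.$$

We now count as Kővári, Sós and Turán [11] do, but across profiles. Sum the inequality over all $T$ and all $v\in X'$. By (3), each pair $(T',a)$ with $a\in Y'$ contributes exactly $d(T',a)$ terms on the left. Therefore

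$$\sum_{a\in Y'}\mathbb E_T\bigl[d(T,a)(d(T,a)-1)\bigr]\le s(s-1).$$

Let $\bar d$ be the average of $d(T,a)$ over $T$ and $a\in Y'$. Convexity gives $\bar d(\bar d-1)\le s^2/t$, so $\bar d\le 1+s/\sqrt t$.

Whether a pair in $X'\times Y'$ is open is independent of the orientation of its own edge. The expected number of such open pairs is therefore $2t\bar d$. A uniformly random pair $e\in X'\times Y'$ is open with probability

$$\frac{2t\bar d}{st}\le\frac2s+\frac2{\sqrt t}.$$

By definition, $e$ is open at $P(M',T)$ exactly when it swaps at $P(M'\cup\{e\},T)$. If $M'$ is also uniformly random, then $M'\cup\{e\}$ is a uniformly random matching of size $k$, and $e$ is a uniformly random member of it. The result follows by linearity of expectation. $\square$

For large $L$ we use a different obstruction, in which several agents share the length of one cycle. It is reminiscent of the reason why strategyproof bilateral trade relies on posted prices [8]. It applies to all SD-strategyproof mechanisms.

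**Proposition 2.** *Let $L\ge2$, $1\le q\le\min\{L,n-L\}$, $h=\lfloor (L+q)/2\rfloor$ and $1\le k\le\lfloor n/(L+q)\rfloor$. There is a distribution over uncontested profiles, each with $k$ feasible cycles of $L$ agents, on which every SD-strategyproof IR $L$-mechanism executes at most $k/\binom hq$ cycles in expectation.*

**Proof.** Form $k$ disjoint rings of $L+q$ agents, and let the remaining agents list nothing. Agents will only list items in their own ring. Consider one ring, and fix all reports outside it.

Number its agents $1,\dots,L+q$ cyclically, and call the agents $1,3,\dots,2h-1$ *hubs*. An agent $i$ who is not a hub lists only $i+1$. A hub $i$ will list her *step* $i+1$, her *skip* $i+2$, or both. No listed arc jumps over a hub. Every cycle therefore goes once around the ring and contains all the hubs. Each skip shortens the cycle by one, so it is feasible exactly when at most $h-q$ hubs take their step.

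For a set $S$ of hubs, let $P_S$ be the profile at which the hubs in $S$ list only their step, and the other hubs list their step followed by their skip. Let $p(S)$ be the probability that a cycle in the ring is executed at $P_S$. This is also the probability that any given hub trades.

SD-strategyproofness, applied in both directions, shows that two lists with the same first item give that item with the same probability. Hence a hub $i\notin S$ gets her step at $P_S$ with probability $p(S\cup\{i\})$. In an executed cycle, at most $h-q-|S|$ hubs outside $S$ get their step. Thus, for $|S|<h-q$,

$$\sum_{i\notin S}p(S\cup\{i\})\le(h-q-|S|)\,p(S).$$

Put $\sigma_j=\sum_{|S|=j}p(S)$. Summing over the sets of size $j$ gives $(j+1)\sigma_{j+1}\le(h-q-j)\sigma_j$. Since $\sigma_0\le1$, induction gives $\sigma_j\le\binom{h-q}{j}$. In particular, $\sigma_{h-q}\le1$.

For $|S|=h-q$, obtain $U_S$ from $P_S$ by letting the hubs outside $S$ delete their step, one at a time. No deletion raises the probability that the hub concerned trades. A cycle in the ring is therefore executed at $U_S$ with probability at most $p(S)$. For a uniformly random such $S$, this probability averages at most $1/\binom hq$.

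At $U_S$, every agent in the ring lists one item, and the ring has exactly one cycle, which contains $L$ agents. Choosing $S$ independently in each ring proves the result. $\square$

**Corollary 1.** *Let $3\le L\le3n/4$. For every SD-strategyproof IR $L$-mechanism, there is an uncontested profile $P$ with $\mathrm{opt}_L(P)\ge n/4$ at which the expected number of agents who trade is at most $2^{-\lfloor L/3\rfloor}\mathrm{opt}_L(P)$.*

**Proof.** Take $q=\lfloor L/3\rfloor$ and $k=\lfloor n/(L+q)\rfloor$ in Proposition 2. Then $h\ge2q$, so $\binom hq\ge2^q$. Moreover, $kL\ge nL/(2(L+q))\ge n/4$. $\square$

Together, the two propositions cover every cycle bound.

**Theorem 1.** *Let $n>64$ and $2\le L<n$.*

*(a) For every universally strategyproof IR $L$-mechanism, there is an uncontested profile $P$ with $\mathrm{opt}_L(P)\ge n/8$ at which the expected number of agents who trade is at most $(8/\sqrt n)\,\mathrm{opt}_L(P)$.*

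*(b) For every deterministic strategyproof IR $L$-mechanism, there is an uncontested profile $P$ with $\mathrm{opt}_L(P)\ge\sqrt n/8$ at which nobody trades.*

**Proof.** Suppose first that $L>\sqrt n$. Apply Proposition 2 with $q=1$, so that $\binom hq\ge L/2>\sqrt n/2$. Taking $k=\lfloor n/(L+1)\rfloor$ proves (a). For $k=1$, the expected number of executed cycles is below one, so a deterministic mechanism executes none at some profile. This proves (b).

Now suppose that $L\le\sqrt n$. Let $r=\lfloor L/2\rfloor$ and $m=\lfloor n/(2r)\rfloor$. Form a set $X$ of $m$ disjoint chains with $r$ agents each, and let $Y$ be the set of the other $n-mr\ge n/2$ agents. We simulate a two-sided profile on $X$ and $Y$ as follows.

- In each chain, every agent except the last lists only the next agent.
- The last agent of a chain submits the list of that chain.
- Each agent in $Y$ submits her list, with each chain replaced by its first agent.

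Any cycle of listed items contains $j$ whole chains and $j$ agents of $Y$, for some $j\ge1$. Since $r+1\le L<2(r+1)$, it is feasible exactly when $j=1$. A deterministic strategyproof IR $L$-mechanism therefore induces a strategyproof IR mechanism for the two-sided market. The profile $P(M,T)$ is simulated by an uncontested profile with $|M|$ feasible cycles of $r+1$ agents each.

For $1\le k\le\lceil m/2\rceil$, the parameters in Proposition 1 satisfy

$$s\ge\frac{m+1}2\ge\frac n{2L},\qquad t\ge\frac n2-\frac{m-1}2\ge\frac n4.$$

The expected number of executed cycles is thus at most

$$k\left(\frac{4L}n+\frac4{\sqrt n}\right)\le\frac{8k}{\sqrt n}.\tag{4}$$

The distribution over profiles does not depend on the mechanism. Hence (4) also holds for lotteries over mechanisms, and for each lottery it holds at some fixed profile.

For (a), take $k=\lceil m/2\rceil$. Since $m\ge n/(4r)$, we have $k(r+1)\ge n/8$.

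For (b), take $k=\lceil\sqrt n/8\rceil-1$. Since $n>64$, we have $k\ge1$ and $k(r+1)\ge2k\ge\sqrt n/8$. Since $m\ge\lfloor\sqrt n\rfloor$, we also have $k\le\lceil m/2\rceil$. The bound in (4) is now below one, so no cycle is executed at some profile. $\square$

## 5. Finding the best guarantee of a non-bossy mechanism

For non-bossy mechanisms, we prove a bound that is tight for constant $L$. It holds even at profiles where the only possible exchanges are swaps. The key step is that the open pairs among agents with empty lists cannot form a long cycle.

**Lemma 3.** *Fix a deterministic, strategyproof and non-bossy IR $L$-mechanism with $L\ge2$. Let $m>L$, and suppose that agents $1,\dots,m$ list nothing at $P$. Then the pairs $\{1,2\},\dots,\{m-1,m\},\{m,1\}$ are not all open at $P$.*

**Proof.** Suppose that they are. We fix all other reports and read indices modulo $m$. Each agent $i$ on the ring will use one of the five reports

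$$\emptyset,\quad F=(i+1),\quad B=(i-1),\quad FB=(i+1,i-1),\quad BF=(i-1,i+1).$$

As $m>L$, these agents can only trade by swapping with a neighbour. If a neighbour $j$ does not list $i$, then $j$ is not in the menu of $i$. Lemma 1 and non-bossiness give the following.

> **(N)** If a neighbour $j$ does not list $i$, then inserting $j$ in the list of $i$, or deleting it, does not change the allocation.

Let $x_i$ be the indicator that $i-1$ and $i$ swap, and let $\delta_i$ be the difference between the reports $FB$ and $BF$ of agent $i$. For $2\le\ell\le m$, define two functions.

- $y_\ell$ is the value of $x_\ell$ when $\ell$ reports $B$ and $\ell+1,\dots,m$ report $\emptyset$. It is a function of the reports of $1,\dots,\ell-1$.
- $g_\ell$ is the value of $y_\ell$ when $\ell-1$ reports $F$. It is a function of the reports of $1,\dots,\ell-2$.

By assumption, $g_\ell=1$ when all its arguments are $\emptyset$. For $\ell\ge3$ we have

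$$\delta_{\ell-1}y_\ell=g_\ell\,y_{\ell-1}.\tag{5}$$

To see this, apply (1) to agent $\ell-1$. The function $g_\ell$ indicates that $\ell$ is in her menu. The function $y_{\ell-1}$ indicates that $\ell-2$ is in her menu, because when she reports $B$, property (N) lets us replace the report of $\ell$ by $\emptyset$.

We prove by induction on $\ell$ that $g_\ell$ is identically one. This holds for $\ell=2$. Let $\ell\ge3$, and assume it for smaller indices. We show that $g_\ell$ does not depend on the report of $j$, for $j=\ell-2,\dots,1$ in turn.

Suppose that $g_\ell$ does not depend on the reports of $j+1,\dots,\ell-2$. Repeated use of (5) and of the induction hypothesis gives

$$\delta_{j+1}\cdots\delta_{\ell-1}\,y_\ell=g_\ell\,y_{j+1}.$$

By (1), $\delta_ix_{i+1}=-\delta_ix_i$. The left side therefore equals $\pm\,\delta_{j+1}\cdots\delta_{\ell-1}\,x_{j+1}$, evaluated with $\ell$ reporting $B$ and the later agents reporting $\emptyset$. By Lemma 1, $x_{j+1}$ is the same whether $j$ reports $F$ or $FB$, and for both reports we have $y_{j+1}=g_{j+1}=1$. Hence $g_\ell$ takes the same value for these two reports of $j$.

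In evaluating $g_\ell$, we may take $j+1$ to report $F$. This holds by definition if $j=\ell-2$, and by the assumed independence otherwise. By (N), the reports $\emptyset$ and $F$ of $j$ then give the same value, and so do $B$, $BF$ and $FB$. Thus $g_\ell$ does not depend on the report of $j$. It follows that $g_\ell$ is constant, and so it equals one.

Taking $\ell=m$, we see that $\{m-1,m\}$ is open for all reports on the ring. By rotating the numbering, the same holds for every pair of neighbours. Consequently, if $i$ ranks $i+1$ first, then $i$ is in the menu of $i+1$. If in addition $i+1$ lists $i$, then $i+1$ trades.

Now let everyone on the ring report $FB$. All $m$ agents trade, so $m$ is even and some agent $i$ gets her second choice. Let $i$ report $F$ instead. By the preceding paragraph, the other $m-1$ agents still trade. Since $m-1$ is odd, $i$ trades too, and she gets her first choice. This contradicts strategyproofness. $\square$

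We use the theorem of Erdős and Gallai [7]: for $L\ge2$, a graph on $s$ vertices with no cycle of more than $L$ vertices has at most $L(s-1)/2$ edges.

**Theorem 2.** *Let $2\le L<n$ and $1\le k\le n/2$. For every universally strategyproof and non-bossy IR $L$-mechanism, there is a profile at which $k$ disjoint pairs list only each other, the other agents list nothing, and the expected number of swaps is at most*

$$\frac{kL}{n-2k+2}.$$

*If the mechanism is deterministic, nobody trades at some such profile with $k=\lfloor(n+1)/(L+2)\rfloor$.*

**Proof.** Fix a deterministic mechanism in the lottery. Consider a profile of the stated form with $k-1$ pairs, and the graph of open pairs among the remaining $s=n-2k+2$ agents. By Lemma 3, this graph has no cycle of more than $L$ vertices. A uniformly random pair of these agents is therefore open with probability at most $L/s$.

As in Proposition 1, it follows that a uniformly random matching of size $k$ yields at most $kL/s$ swaps in expectation. Averaging over the lottery proves the first statement. For the value of $k$ in the second statement, we have $kL<s$. $\square$

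Algorithm 1 matches this bound. It draws a graph without long cycles before reading the reports, and permits trade only along that graph.

---

**Algorithm 1.** TTC on a random graph

**Input:** a profile $P$, a bound $2\le L<n$, and a variant, *Blocks* or *Layers*.

1. *Blocks:* Choose $\lfloor n/L\rfloor$ disjoint sets of $L$ agents uniformly at random. Let $\Gamma$ contain all arcs within each set.
2. *Layers:* Choose a uniformly random root. Give the other agents independent uniform labels in $\{1,\dots,L-1\}$. Let $\Gamma$ contain all arcs into and out of the root, and all arcs from a smaller label to a larger one.
3. Delete $j$ from the list of $i$ whenever $(i,j)\notin\Gamma$.
4. Return the TTC allocation for the shortened lists.

---

**Proposition 3.** *Both variants of Algorithm 1 are polynomial-time, universally strategyproof and non-bossy IR $L$-mechanisms. At every profile $P$, the expected number of agents who trade is at least $\frac L{8n}\,\mathrm{opt}_2(P)$ for Blocks, and at least $\frac{2}{n(L-1)^{L-1}}\,\mathrm{opt}_L(P)$ for Layers.*

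**Proof.** In both variants, $\Gamma$ has no directed cycle of more than $L$ agents. TTC runs in polynomial time and is IR, strategyproof, non-bossy and Pareto optimal (see [15,20]). Deleting a fixed set of items from each agent's list preserves individual rationality, strategyproofness and non-bossiness. By Pareto optimality for the shortened lists, every feasible cycle contained in $\Gamma$ includes an agent who trades.

In Blocks, two given agents share a set with probability at least $\frac12\cdot\frac{L-1}{n-1}\ge\frac L{4n}$. Take $\mathrm{opt}_2(P)/2$ disjoint feasible swaps. Each one that lies within a set contains an agent who trades, which gives the first bound.

In Layers, the root lies on a cycle of a fixed optimal allocation with probability $\mathrm{opt}_L(P)/n$. Given this, the labels increase along the rest of that cycle with probability at least $(L-1)^{-(L-1)}$. The cycle is then contained in $\Gamma$, so at least two agents trade. $\square$

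**Corollary 2.** *Let $2\le L<n$. Among universally strategyproof and non-bossy IR $L$-mechanisms, the largest fraction of $\mathrm{opt}_2$ that can be guaranteed is $\Theta(L/n)$. The largest fraction of $\mathrm{opt}_L$ is $\Theta(1/n)$ for each constant $L$, and it is exactly $2/n$ for $L=2$.*

**Proof.** Combine Proposition 3 with the case $k=1$ of Theorem 2. $\square$

**Remark 1.** Two grades of acceptable items are enough for Theorem 1. In Section 4, the only lists whose order matters have two items. Whenever an agent submits one of the other lists, at most one item on it can be in her menu, so the list may be replaced by a single indifference class. The hard profiles are then dichotomous. On the purely dichotomous domain, a strategyproof mechanism can attain $\mathrm{opt}_L$ [9,19]. Allowing a second grade thus lowers the best universally strategyproof guarantee from $1$ to $O(1/\sqrt n)$.

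**Remark 2.** Proposition 1 applies directly to marriage markets. Suppose that each side has $m$ agents, and fix $\varepsilon\in(0,1)$. Every IR mechanism that is universally strategyproof for both sides forms $O(\sqrt{m/\varepsilon})$ couples in expectation in some market where at least $(1-\varepsilon)m$ couples accept only each other.

**Remark 3.** Two questions remain open for constant $L$. For universally strategyproof mechanisms that may be bossy, we have only placed the best guarantee between $\Omega(1/n)$ and $O(1/\sqrt n)$. For SD-strategyproof mechanisms, we have not ruled out a guarantee that depends on $L$ alone. The proof of Lemma 2 uses the fact that $I$ takes only the values $0$ and $1$, so it does not extend to that class.

## References

[1] J. Alcalde, S. Barberà, Top dominance and the possibility of strategy-proof stable solutions to matching problems, Econom. Theory 4 (1994) 417–435.

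[2] H. Aziz, Algorithms for Pareto optimal exchange with bounded exchange cycles, Oper. Res. Lett. 47 (2019) 344–347.

[3] I. Balbuzanov, Short trading cycles: Paired kidney exchange with strict ordinal preferences, Math. Social Sci. 104 (2020) 78–87.

[4] Ö. Ekici, M.B. Yenmez, Minimally rational reallocation of objects, 2026, arXiv:2609.28174.

[5] Ö. Ekici, M.B. Yenmez, Exchange rights and vacancy priorities, 2026, arXiv:2611.27684.

[6] Y. Emek, M.-E. Shpiro, Barter exchange with bounded trading cycles, 2024, arXiv:2410.06683.

[7] P. Erdős, T. Gallai, On maximal paths and circuits of graphs, Acta Math. Acad. Sci. Hungar. 10 (1959) 337–356.

[8] K.M. Hagerty, W.P. Rogerson, Robust trading mechanisms, J. Econom. Theory 42 (1987) 94–107.

[9] J.W. Hatfield, Pairwise kidney exchange: Comment, J. Econom. Theory 125 (2005) 189–193.

[10] Y. Kamada, Y. Yasuda, 2025, Theorems 1 and 3, as reported in [4, footnote 5].

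[11] T. Kővári, V.T. Sós, P. Turán, On a problem of K. Zarankiewicz, Colloq. Math. 3 (1954) 50–57.

[12] P. Krysta, D. Manlove, B. Rastegari, J. Zhang, Size versus truthfulness in the house allocation problem, Algorithmica 81 (2019) 3422–3463.

[13] K. Kuwahara, T. Sugano, The limits of stability under group strategy-proofness, 2026, arXiv:2612.04968.

[14] A. Nicoló, C. Rodríguez-Álvarez, Transplant quality and patients' preferences in paired kidney exchange, Games Econom. Behav. 74 (2012) 299–310.

[15] S. Pápai, Strategyproof assignment by hierarchical exchange, Econometrica 68 (2000) 1403–1433.

[16] S. Pápai, Unique stability in simple coalition formation games, Games Econom. Behav. 48 (2004) 337–354.

[17] S. Pápai, Exchange in a general market with indivisible goods, J. Econom. Theory 132 (2007) 208–235.

[18] C. Rodríguez-Álvarez, Strategy-proof coalition formation, Internat. J. Game Theory 38 (2009) 431–452.

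[19] A.E. Roth, T. Sönmez, M.U. Ünver, Pairwise kidney exchange, J. Econom. Theory 125 (2005) 151–188.

[20] L.S. Shapley, H. Scarf, On cores and indivisibility, J. Math. Econom. 1 (1974) 23–37.

[21] T. Sönmez, Strategy-proofness and essentially single-valued cores, Econometrica 67 (1999) 677–689.
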